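# A SHARP THRESHOLD FOR ANALYSIS-SPARSE PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy recovery in the analysis model requires the nearest signal with $\ell$ zero coefficients under an analysis operator. We determine how many of these zeros a polynomial-time algorithm can keep in the worst case. For every real operator of redundancy $R$, we compute a signal with at least $\lfloor \ell/R\rfloor-1$ zeros that is as close as the best signal with $\ell$ zeros. Conversely, for each fixed rational $R>1$ and $\epsilon>0$, keeping $(1+\epsilon)\ell/R$ zeros is NP-hard. This holds even for equal-norm tight frames, and even if an exponential loss in distance is allowed.

For equal-norm tight frames, the algorithm extends to compressive sensing. Given a stable embedding of order $O(\kappa K/\epsilon)$ with condition number $\kappa$, it matches the best $K$-analysis-sparse fit to any tolerance, inside an analysis subspace of dimension at most $(1+\epsilon)\kappa K/R+2$. For these frames, the exact problem can be solved with running-time exponent $O(K/R+1)$, which is optimal in order under the exponential time hypothesis.

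## 1. INTRODUCTION

Compressive sensing (CS) estimates a signal $x^\natural\in\mathbb R^N$ from the samples

$$u=\Phi x^\natural+n, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is known and $n$ is noise. In the *analysis* model [2], an operator $D\in\mathbb R^{N'\times N}$ with nonzero rows $d_j$ makes the signal sparse. The *zeros* of $x$ are the indices in $Z(x)=\{j:\langle d_j,x\rangle=0\}$. For $1\le K<N'$, the model $\Sigma_K=\{x:\|Dx\|_0\le K\}$ consists of the signals with at least $\ell=N'-K$ zeros. It is a union of *analysis subspaces* $W_J=\{x:J\subseteq Z(x)\}$.

By the *redundancy* of $D$ we mean the spectral norm of $\sum_j d_jd_j^T/\|d_j\|^2$, called upper redundancy in [3]. The operator is a *tight frame* if $D^TD=I$. If its rows also have equal norms, then its redundancy is $R=N'/N$ and $\|d_j\|^2=1/R$.

The natural decoder solves

$$f^*=\min_{x\in\Sigma_K}f(x),\qquad f(x)=\|u-\Phi x\|^2. \tag{2}$$

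For $\Phi=I$, this is the projection onto $\Sigma_K$. In CS, one assumes a *stable embedding* (SE) of some order $S$:

$$\mu\|x\|^2\le\|\Phi x\|^2\le L\|x\|^2\quad\text{whenever } x=D^T\alpha,\ \|\alpha\|_0\le S. \tag{3}$$

We write $\kappa=L/\mu$. Gaussian matrices achieve $\kappa\le2$ with $M=O(S\log(eN'/S))$ rows [4].

Cevher's algebraic pursuits [1] approach (2) by alternating gradient steps with the map $z\mapsto D^T\mathcal M_K(Dz)$, where $\mathcal M_K$ keeps the $K$ largest entries. That paper treats this map as the projection for every tight frame. This is correct for ortho-bases but fails with redundancy. For three equiangular vectors in the plane, $\Sigma_1=\{0\}$, whereas thresholding a nonzero $z$ returns a signal with no zeros at all. Recovery of signals in $\Sigma_K$ is still possible (see also [5]), but the estimate no longer belongs to the model.

What should replace thresholding? Giryes et al. [6] built recovery algorithms on projections that are accurate within a constant factor, and left their existence for general operators open. Tillmann, Gribonval and Pfetsch [7] proved that exact projection is NP-hard. On the positive side, one can apply restricted invertibility [8] to the $\ell$ smallest normalized coefficients. This keeps about $(1-\epsilon)\ell/R$ zeros but loses a factor $O(\sqrt R/\epsilon)$ in distance.

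We show that the worst-case answer changes abruptly at $\ell/R$ zeros. For every operator of redundancy at most $R$, we compute $\hat x$ in polynomial time with

$$|Z(\hat x)|\ge\lfloor\ell/R\rfloor-1,\qquad \|z-\hat x\|\le\operatorname{dist}(z,\Sigma_K). \tag{4}$$

For every fixed rational $R>1$, and with $\ell$ any fixed fraction of $N'$, keeping $(1+\epsilon)\ell/R$ zeros is NP-hard even within an exponential factor in distance. Thus the projections sought in [6] do not exist for all tight frames unless P = NP, and (4) is an asymptotically optimal substitute. For equal-norm tight frames, we also extend (4) to problem (2) under SE, and we find the cost of solving (2) exactly.

**Notation.** All norms are Euclidean, and $\preceq$ is the semidefinite order. Inputs are rational or lie in a fixed real number field, and time is measured in bit operations. Convex subproblems are solved by the ellipsoid method [9], in time polynomial in the input length and the number of accurate digits.

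**Organization.** Section 2 introduces a relaxed objective and the inequalities that control it. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the conclusions. All proofs are in the appendix.

## 2. RELAXED OBJECTIVE: PROPERTIES AND INEQUALITIES

**Properties.** Call weights $\omega_j>0$ *admissible* if the matrices $B_j=\omega_jd_jd_j^T/\|d_j\|^2$ satisfy $\sum_jB_j\preceq I$. The weights $\omega_j=1/R$ are admissible whenever the redundancy is at most $R$. For a tight frame, we take $\omega_j=\|d_j\|^2$.

We replace the support of $Dx$ by a fractional support $s\in(0,1]^{N'}$, and define

$$A_s=\sum_j(1/s_j-1)B_j. \tag{5}$$

The penalty $x^TA_sx$ is an analysis version of the perspective relaxation [10, 11].

**Lemma 1.** *For admissible weights, the following hold.*

1. *The function $\|x\|^2+x^TA_sx$ is jointly convex in $(x,s)$.*
2. *$(I+A_s)^{-1}\preceq I-\sum_j(1-s_j)B_j$.*
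3. *If $0\le\delta\le1/2$ and $s_j\ge1-\delta$ for all $j\notin Z(x)$, then $x^TA_sx\le2\delta\|x\|^2$.*

For a tight frame, put

$$\Pi(x)=\inf\Big\{x^TA_sx:\ s\in(0,1]^{N'},\ \sum_js_j\le K\Big\}. \tag{6}$$

By Lemma 1, $\Pi$ vanishes on $\Sigma_K$ and $\Pi(x)+\|x\|^2$ is convex. This sum is the squared $K$-support norm of $Dx$, which can be evaluated by sorting [12].

**Inequalities.** The penalty $\Pi$ bounds the failure of SE on arbitrary signals. The proof uses Maurey's sampling argument, in the spirit of the transfer principle of [13].

**Lemma 2.** *Let $D$ be a tight frame, and let SE hold with order $2qK$ for an integer $q\ge1$. For all $x,y\in\mathbb R^N$, with $\Delta=(L/q)(\Pi(x)+\Pi(y))$,*

$$\mu\|x-y\|^2-\Delta\ \le\ \|\Phi(x-y)\|^2\ \le\ L\|x-y\|^2+\Delta. \tag{7}$$

Our main tool turns a quadratic penalty into exact zeros without increasing the objective.

**Lemma 3.** *Let $g(y)=y^THy+(\text{affine terms})$ with $H\succ0$, and let $A=\sum_jt_jd_jd_j^T$ with all $t_j\ge0$. Suppose that the integer $r$ satisfies*

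$$r\ge\operatorname{tr}\big(H(H+A)^{-1}\big)+1. \tag{8}$$

*Then a deterministic polynomial-time algorithm finds an analysis subspace $W$ of dimension $\min\{r,N\}$ with*

$$\min_{y\in W}g(y)\le\min_{y\in\mathbb R^N}\big[g(y)+y^TAy\big]. \tag{9}$$

The rounding uses volume sampling. Expected projections under determinantal sampling are studied in [14], our derandomization follows [15], and convex relaxations are rounded by volume sampling in [16]. Darroch's theorem on Bernoulli sums [17] lets us fix the dimension without any loss in (9).

## 3. COSPARSE PURSUITS

**Projection for any operator.** Given $z$ and a target weight $\beta$ for the zeros, we solve the convex program

$$\inf_s\ G(s)=\min_y\big[\|y-z\|^2+y^TA_sy\big]\quad\text{subject to}\quad\sum_j\omega_j(1-s_j)\ge\beta. \tag{10}$$

We then apply Lemma 3 to $A_s$ and project $z$ onto the resulting subspace.

**Theorem 1.** *Let $D$ be any operator with given admissible weights, and let $1\le\beta<\sum_j\omega_j$. For every $z$, a deterministic polynomial-time algorithm returns $\hat x$ in an analysis subspace of codimension $\lfloor\beta\rfloor-1$, such that*

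$$\|z-\hat x\|\le\|z-x\|\quad\text{for every $x$ with }\sum_{j\in Z(x)}\omega_j\ge\beta. \tag{11}$$

*In particular, (4) is achieved for every operator of redundancy at most $R$. For an equal-norm tight frame, $\hat x$ then lies in an analysis subspace of dimension at most $\lceil K/R\rceil+1$.*

The theorem requires no lower frame bound, incoherence or general position. The dimension $\lfloor K/R\rfloor$ is already necessary when $D$ consists of $R$ scaled copies of an ortho-basis.

**Recovery from compressive samples.** Let $D$ be an equal-norm tight frame, and set $\eta=\epsilon\mu/16$. We keep the quadratic upper bound behind the Lipschitz iteration of [1], and replace its constraint by the penalty $\Pi$. Starting at $x_0=0$, let $x_{i+1}$ approximately minimize the strongly convex function

$$U_i(y)=f(x_i)+\langle\nabla f(x_i),y-x_i\rangle+L\|y-x_i\|^2+(\mu-2\eta)\Pi(y). \tag{12}$$

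Lemma 3 is applied once, after the last iteration.

**Theorem 2.** *Let $D$ be an equal-norm tight frame of redundancy $R$, let $0<\epsilon\le1$ and $\tau>0$, and let SE hold with known constants $\mu,L$ and order $2\lceil16\kappa/\epsilon\rceil K$. For every $u$, after*

$$O\big((\kappa/\epsilon)\log(2+\kappa\|u\|^2/\tau)\big)$$

*polynomial-time iterations and one rounding, we obtain an analysis subspace $W$ and $\hat x\in W$ with*

$$f(\hat x)\le f^*+\tau,\qquad \dim W\le\lceil(1+\epsilon)\kappa K/R\rceil+1. \tag{13}$$

*If (1) holds with $x^\natural\in\Sigma_K$, then also*

$$\|\hat x-x^\natural\|\le6\sqrt{(\|n\|^2+\tau)/(\epsilon\mu)}. \tag{14}$$

Any finite $\kappa$ is allowed, at the price of a higher SE order, and (13) compares directly with the optimum of (2). The estimate has at least $N-\dim W$ zeros. This is $(1-o(1))\ell/R$ when $N\to\infty$ and $\kappa K=o(N')$.

For $R=1$, (13) gives the $O(\kappa K)$ sparsity of Axiotis and Sviridenko [18]. In that setting, no sublinear power of $\kappa$ is achievable under a form of the small-set expansion hypothesis [19].

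**Exact solution.** The ratio $K/R$ also governs the cost of keeping all $\ell$ zeros. We cover the frame evenly by bases, much as tree packings are used for minimum cuts [20].

**Theorem 3.** *For an equal-norm tight frame of redundancy $R$ and any $\Phi$ and $u$, problem (2) can be solved exactly in time $(N'+1)^{2\lfloor K/R\rfloor}$ times a polynomial in the input length.*

## 4. LOWER BOUNDS

**A hard family of frames.** The next construction embeds an arbitrary sparse linear system in an equal-norm tight frame. The entries lie in a number field that depends only on $T$.

**Lemma 4.** *Fix integers $p\ge2$ and $T>2p$. Let $\mathcal L\subseteq\mathbb R^{m-1}$ be a nonempty rational affine subspace, put $k=\min_{y\in\mathcal L}\|y\|_0$, and let $0<\zeta\le1/2$ be rational. In polynomial time, one can construct a vector $z$ and an equal-norm tight frame with $N=2(p-1)m$ and $N'=Tm$ such that:*

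1. *Some $x$ with $\|x-z\|\le\zeta$ has $\|Dx\|_0\le T(k+1)$. If $2p$ divides $T$, this $x$ has $\|Dx\|_0=(T-2p)(k+1)$.*
2. *Every $x$ with $\|x-z\|<1/2$ has $\|Dx\|_0\ge(T-2p)(k+1)$.*

**The threshold.** We combine Lemma 4 with the hardness of overdetermined linear systems [21].

**Theorem 4.** *Fix rationals $R>1$, $\chi\in(0,1)$ and $\epsilon>0$, and an integer $c\ge1$. Given an equal-norm tight frame of redundancy $R$ and a vector $z$, both of the following tasks are NP-hard.*

*(a) With $\ell=\lfloor\chi N'\rfloor$, distinguish between these cases:*

- *some $x$ with $\|x-z\|\le2^{-N^c}$ has at least $\ell$ zeros;*
- *every $x$ with $\|x-z\|<1/2$ has fewer than $(1+\epsilon)\ell/R$ zeros.*

*(b) Given $K\le N^{1/c}$, distinguish $\operatorname{dist}(z,\Sigma_K)\le2^{-N^c}$ from $\operatorname{dist}(z,\Sigma_{cK})\ge1/2$.*

Part (a) matches Theorem 1. Since $\Phi=I$ satisfies SE of every order with $\kappa=1$, no SE assumption removes this obstacle from (2).

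**The exponent.** Theorem 3 is optimal up to the constant in the exponent, even for approximate projection.

**Theorem 5.** *Assume the exponential time hypothesis (ETH). There is an absolute constant $c_0>0$ with the following property. For each even $R\ge4$ and any function $h$, no deterministic algorithm distinguishes $\operatorname{dist}(z,\Sigma_K)\le2^{-N}$ from $\operatorname{dist}(z,\Sigma_K)\ge1/2$ on equal-norm tight frames of redundancy $R$, in time $h(K)N^{c_0K/R}$ times a polynomial in the input length.*

## 5. CONCLUSIONS

An operator of redundancy $R$ may offer $\ell$ zeros near a given signal. An efficient algorithm can always collect about $\ell/R$ of them with no loss in distance, and in the worst case it cannot collect appreciably more. For equal-norm tight frames under SE, the same rounding gives CS estimates that have exact zeros and match the optimal residual of (2) to any tolerance.

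The lower bounds use specially constructed frames, so a particular Gabor or wavelet frame may behave better. The sharp constant in Theorem 4(a) is proved when $\ell/N'$ is a fixed number below one. For $K\le N^{1/c}$, we exclude only constant-factor increases in sparsity.

## Appendix: Technical derivations

**Lemma 1.** Put $B_0=I-\sum_{j\ge1}B_j\succeq0$ and $s_0=1$. Then $I+A_s=\sum_{j\ge0}B_j/s_j$. Each function $x^TB_jx/s_j$ is jointly convex, which proves (1). For all $v,y$,

$$2\langle v,y\rangle=\sum_{j\ge0}2v^TB_jy\le\sum_{j\ge0}s_jv^TB_jv+y^T(I+A_s)y.$$

Taking $y=(I+A_s)^{-1}v$ gives $(I+A_s)^{-1}\preceq\sum_{j\ge0}s_jB_j$, which is (2). In (3), only indices $j\notin Z(x)$ contribute, and for these $1/s_j-1\le2\delta$. □

**Lemma 2.** Take $s$ feasible in (6). It is a convex combination of indicator vectors of sets of size at most $K$. Hence there is a random such vector $\xi$ with mean $s$. Define

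$$X=\sum_j(\xi_j/s_j)\langle d_j,x\rangle d_j.$$

Then $\mathbb EX=x$. Since $\|D^T\|=1$,

$$\operatorname{Var}X:=\mathbb E\|X-x\|^2\le\sum_j\langle d_j,x\rangle^2\,\mathbb E(\xi_j/s_j-1)^2=x^TA_sx.$$

For an independent copy $X'$, SE gives

$$\operatorname{Var}(\Phi X)=\tfrac12\mathbb E\|\Phi(X-X')\|^2\le L\operatorname{Var}X.$$

Construct $Y$ independently from $y$ and a feasible $s'$. Let $Q$ be the average of $q$ independent copies of $X-Y$. Then

$$\begin{aligned}
\mathbb E\|Q\|^2&=\|x-y\|^2+(\operatorname{Var}X+\operatorname{Var}Y)/q,\\
\mathbb E\|\Phi Q\|^2&=\|\Phi(x-y)\|^2+(\operatorname{Var}\Phi X+\operatorname{Var}\Phi Y)/q.
\end{aligned}$$

The vector $Q$ combines at most $2qK$ rows, so $\mu\mathbb E\|Q\|^2\le\mathbb E\|\Phi Q\|^2\le L\mathbb E\|Q\|^2$. Substituting the variance bounds and taking infima over $s,s'$ gives (7). □

**Lemma 3.** The case $r\ge N$ is immediate, so let $b=N-r\ge1$. By a linear change of variables, we may assume that $H=I$ and $g(y)=\|y-z\|^2$, up to a constant. The algorithm avoids square roots by computing in the inner product defined by $H$.

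Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$, and let $z_i$ be the coordinates of $z$ in an orthonormal eigenbasis. The right side of (9) equals

$$\|z\|^2-\sum_i\frac{z_i^2}{1+\lambda_i}. \tag{15}$$

Write $\sigma_b$ for the $b$-th elementary symmetric polynomial of a list, or of the eigenvalues of a matrix. Write $\lambda_{-i}$ for the list with $\lambda_i$ removed.

*Step 1: comparison of coefficients.* We claim that, for every $i$,

$$\sigma_{b-1}(\lambda_{-i})\le\sigma_b(\lambda_{-i})\quad\text{and}\quad\sigma_b(\lambda_{-i})>0. \tag{16}$$

By (8), $\sum_l\lambda_l/(1+\lambda_l)\ge b+1$, so the sum over $l\ne i$ is at least $b$. Choose $\theta\in(0,1]$ such that

$$\sum_{l\ne i}\frac{\theta\lambda_l}{1+\theta\lambda_l}=b.$$

Consider independent Bernoulli variables whose means are these summands. Their sum equals $a$ with probability proportional to $\theta^a\sigma_a(\lambda_{-i})$. Darroch's theorem [17] states that if a sum of independent Bernoulli variables has an integer mean, then that integer is a most likely value. Therefore $\sigma_b(\lambda_{-i})>0$ and $\sigma_{b-1}(\lambda_{-i})\le\theta\sigma_b(\lambda_{-i})$, which proves (16).

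*Step 2: averaging.* For $|J|=b$, define

$$w_J=\Big(\prod_{j\in J}t_j\Big)\det\big(\langle d_j,d_l\rangle\big)_{j,l\in J}.$$

By Cauchy–Binet, $\sum_Jw_J=\sigma_b(A)>0$. Draw $J$ with probability proportional to $w_J$. The selected rows are independent, so $\dim W_J=r$.

Let $z_J$ be the projection of $z$ onto $W_J$. Appending $z$ to the selected rows multiplies their Gram determinant by $\|z_J\|^2$. Cauchy–Binet and the formula for a rank-one update therefore give

$$\sum_Jw_J\|z_J\|^2=\sigma_{b+1}(A+zz^T)-\sigma_{b+1}(A)=\sum_iz_i^2\sigma_b(\lambda_{-i}). \tag{17}$$

By (16),

$$\sigma_b(A)=\sigma_b(\lambda_{-i})+\lambda_i\sigma_{b-1}(\lambda_{-i})\le(1+\lambda_i)\sigma_b(\lambda_{-i}).$$

Hence $\mathbb E\|z_J\|^2\ge\sum_iz_i^2/(1+\lambda_i)$. Since $\min_{W_J}g=\|z\|^2-\|z_J\|^2$, its expectation is at most (15).

*Step 3: derandomization.* Condition on $J_0\subseteq J$, for an event of positive probability. The remaining rows follow the same distribution, with size $b-|J_0|$ and with all rows projected onto $W_{J_0}$. Thus the first equality in (17), with $z$ also projected, computes the conditional mean from two characteristic polynomials.

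This mean is a convex combination of the conditional means for the one-row extensions of $J_0$. Choosing the best extension of positive probability, $b$ times in succession, gives (9). □

**Theorem 1.** Let $x^*$ be closest to $z$ among the signals in (11). These signals form a union of analysis subspaces, so $\|x^*\|\le\|z\|$. Put $\bar s=1-\beta/\sum_j\omega_j>0$. For $0<\delta\le1/2$, restrict (10) to $\delta\bar s\le s_j\le1$.

On this polytope, $G(s)=z^TA_s(I+A_s)^{-1}z$ is an explicit bounded function. It is convex by Lemma 1(1). The point

$$s=(1-\delta)\mathbf 1_{Z(x^*)^c}+\delta\bar s\mathbf 1$$

is feasible, and Lemma 1(3) gives $G(s)\le\|z-x^*\|^2+2\delta\|z\|^2$.

Squared distances from $z$ to analysis subspaces are ratios of Gram determinants. Distinct values therefore differ by at least a computable number $\tau_0=2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. Choosing $\delta$ and the optimization error exponentially small, we find a feasible $s$ with $G(s)<\|z-x^*\|^2+\tau_0$.

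By Lemma 1(2), $\operatorname{tr}(I+A_s)^{-1}\le N-\beta$. Lemma 3 with $r=N-\lfloor\beta\rfloor+1$ yields $W$ with $\operatorname{dist}(z,W)^2\le G(s)$. The choice of $\tau_0$ forces $\operatorname{dist}(z,W)\le\|z-x^*\|$.

For (4), take $\omega_j=1/R$ and $\beta=\ell/R$. If $\ell<R$, return $z$ instead. For an equal-norm tight frame, $\ell/R=N-K/R$, which gives the dimension bound. □

**Theorem 2.** Let $x^*$ minimize (2). Put $\rho=\eta/L$, $h_i=x_i-x^*$ and $\Pi_i=\Pi(x_i)$. Lemma 2 applies with $L/q\le\eta$. We minimize each $U_i$ within additive error $\rho\tau/3$.

*Step 1: the iteration invariant.* The function $U_i-(L-\mu+2\eta)\|\cdot\|^2$ is convex. Comparing $x_{i+1}$ with $(1-\rho)x_{i+1}+\rho x^*$ gives

$$U_i(x_{i+1})\le U_i(x^*)-(1-\rho)(L-\mu+2\eta)\|h_{i+1}\|^2+\tau/3.$$

Here $(1-\rho)(L-\mu+2\eta)\ge L-\mu+\eta$. Also,

$$U_i(y)=f(y)+L\|y-x_i\|^2-\|\Phi(y-x_i)\|^2+(\mu-2\eta)\Pi(y).$$

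Since $\Pi(x^*)=0$, Lemma 2 gives

$$\begin{aligned}
U_i(x_{i+1})&\ge f(x_{i+1})+(\mu-3\eta)\Pi_{i+1}-\eta\Pi_i,\\
U_i(x^*)&\le f^*+(L-\mu)\|h_i\|^2+\eta\Pi_i.
\end{aligned}$$

With $\mathcal E_i=(L-\mu)\|h_i\|^2+2\eta\Pi_i$, these inequalities combine to

$$f(x_{i+1})+(\mu-3\eta)\Pi_{i+1}+(L-\mu+\eta)\|h_{i+1}\|^2\le f^*+\tau/3+\mathcal E_i. \tag{18}$$

Define $\Psi=f+(\mu-6\eta)\Pi$. Because $\rho(L-\mu)\le\eta$ and $\rho\le1/2$, the left side of (18) is at least $\Psi(x_{i+1})+(1+\rho)\mathcal E_{i+1}$. Multiplying by $(1+\rho)^i$ and summing over $0\le i<t$, we obtain

$$\min_{1\le i\le t}\Psi(x_i)\le f^*+\tau/3+(1+\rho)^{1-t}\mathcal E_0.$$

The vector $\Phi x^*$ is an orthogonal projection of $u$, and SE applies to $x^*=D^T(Dx^*)$. Hence $\mathcal E_0\le L\|x^*\|^2\le\kappa\|u\|^2$. Inequality (18) also bounds the iterates, so polynomially many bits suffice throughout.

After the stated number of iterations, take the iterate $\bar x$ with the smallest $\Psi$, and a nearly optimal $s$ in (6). They satisfy

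$$f(\bar x)+(\mu-6\eta)\bar x^TA_s\bar x\le f^*+\tau. \tag{19}$$

*Step 2: rounding.* Let $g(y)=f(y)+\eta\|y-\bar x\|^2$, so that $H=\Phi^T\Phi+\eta I$. Let $A=(\mu-6\eta)A_s$. Lemma 2 with $y=0$ gives $\Phi^T\Phi\succeq\mu I-\eta A_s$. Therefore

$$H+A\succeq(\mu-7\eta)(I+A_s).$$

For a tight frame, Lemma 1(2) reads $(I+A_s)^{-1}\preceq\sum_js_jd_jd_j^T$. Applying SE to each row, we get

$$\operatorname{tr}\big(H(H+A)^{-1}\big)\le\frac{\sum_js_jd_j^THd_j}{\mu-7\eta}\le\frac{L+\eta}{\mu-7\eta}\cdot\frac KR\le\frac{(1+\epsilon)\kappa K}{R}.$$

Lemma 3 now gives a subspace of the required dimension. By (19), the minimizer $\hat x$ of $g$ on it satisfies

$$f(\hat x)+\eta\|\hat x-\bar x\|^2\le f^*+\tau. \tag{20}$$

This proves (13).

*Step 3: signal error.* Put $\nu^2=\|n\|^2+\tau\ge f^*+\tau$. By (20), $\|\hat x-\bar x\|\le4\nu/\sqrt{\epsilon\mu}$. By (7) and (19),

$$\mu\|\bar x-x^\natural\|^2\le2f(\bar x)+2\|n\|^2+\eta\Pi(\bar x)\le4\nu^2.$$

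The triangle inequality gives (14). □

**Theorem 3.** A subspace of dimension $r$ with projector $P$ contains at most $Rr$ rows, since $\sum_j\|Pd_j\|^2=r$. Take $N$ copies of every row. Any subcollection of rank $r$ then has at most $N'r$ elements.

By Edmonds' matroid partition theorem [23], this condition allows the collection to be split into $N'$ independent sets in polynomial time. There are $NN'$ elements, so each set is a basis. Every row belongs to exactly $N$ of these bases.

Put $k=\lfloor K/R\rfloor$, and let $x^*$ solve (2). On average, a basis contains at most $K/R$ rows outside $Z(x^*)$. Some basis therefore contains $N-k$ rows of $Z(x^*)$. Adding at most $k$ further rows produces a set $J$ with $W_J=W_{Z(x^*)}$.

There are at most $N'\binom Nk(N'+1)^k$ such choices. Enumerate them, keep the subspaces on which at least $\ell$ rows vanish, and solve least squares on each. □

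**Lemma 4.** By Cramer's rule, we can compute $\Gamma=2^{\mathrm{poly}}$ such that some sparsest point $y^*\in\mathcal L$ has norm at most $\Gamma$. Let $P$ be the rational orthogonal projector onto

$$V=\operatorname{span}\{(1,\zeta y/\Gamma):y\in\mathcal L\}\subseteq\mathbb R^m.$$

Any $v\in V$ with $v_1\ne0$ is a multiple of one of these spanning vectors, so $\|v\|_0\ge k+1$. The vector $v^*=(1,\zeta y^*/\Gamma)$ attains equality and lies within $\zeta$ of $e_1$. In particular, $\|Pe_1\|^2\ge3/4$.

Write a signal as $x=(a_l,b_l)_{l=2}^p$, with $a_l,b_l\in\mathbb R^m$. Define

$$\begin{aligned}
F_x(\phi)={}&\sum_{l=2}^{p-1}(a_l\cos l\phi+b_l\sin l\phi)+P(a_p\cos p\phi+b_p\sin p\phi)\\
&+(I-P)(a_p\cos\phi+b_p\sin\phi).
\end{aligned} \tag{21}$$

Let $Dx$ list the vectors $\sqrt{2/T}\,F_x(2\pi t/T)$ for $0\le t<T$.

Since $T>2p$, discrete orthogonality of sines and cosines gives $\|Dx\|=\|x\|$. A row belonging to coordinate $i$ has squared norm

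$$\frac2T\big(p-2+\|Pe_i\|^2+\|(I-P)e_i\|^2\big)=\frac{2(p-1)}T.$$

Thus $D$ is an equal-norm tight frame. Let $z$ have $b_p=e_1$ and all other components zero.

For (1), replace $e_1$ by $v^*$. Then $F_x(\phi)=v^*\sin p\phi$. If $2p$ divides $T$, the sine vanishes at exactly $2p$ sample points.

For (2), suppose that $\|x-z\|<1/2$. Then

$$(Pb_p)_1\ge\|Pe_1\|^2-\|b_p-e_1\|>0,$$

so $Pb_p$ has at least $k+1$ nonzero entries. Each corresponding coordinate of $F_x$ is a nonzero trigonometric polynomial of degree $p$. It vanishes at no more than $2p$ sample points. □

**Theorem 4.** We use the following theorem of Guruswami and Raghavendra [21]. For every fixed $\alpha\in(0,1/2)$, given linear equations with integer coefficients, it is NP-hard to distinguish these cases:

- some integer assignment satisfies at least a fraction $1-\alpha$ of the equations;
- no real assignment satisfies more than a fraction $\alpha$.

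Choose $p$ so that $T=2(p-1)R$ is an integer exceeding $2p$ and $p/(p-1)<1+\epsilon$. Then choose a rational $\alpha>0$ such that

$$2\alpha\le1-\chi,\qquad \alpha R+\frac p{p-1}<(1+\epsilon)(1-3\alpha),\qquad 2c\alpha T<(1-\alpha)(T-2p). \tag{22}$$

Take a system with $m-1$ equations. By repeating all equations equally often, we may assume that $\alpha m\ge2$. Let $\mathcal L$ be its affine space of residual vectors. In the first case, $k+1\le2\alpha m$. In the second, $k+1\ge(1-\alpha)m$.

Apply Lemma 4. In the first case, some signal within $\zeta$ of $z$ has at most $2\alpha mT$ nonzero coefficients. In the second, every signal at distance less than $1/2$ has at least $(1-\alpha)(T-2p)m$ nonzero coefficients, and hence at most $(\alpha T+2p)m$ zeros.

We pad the frame by direct sums with the fixed frame $D_0$ obtained from (21) with $m=1$ and $P=1$. This preserves tightness, row norms and redundancy. The final dimension $N$ does not depend on $\zeta$, so we may take $\zeta=2^{-N^c}$.

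For (a), add $m_1$ copies of $D_0$, where $m_1\ge0$ is the largest integer with $\chi(m+m_1)\le(1-2\alpha)m$. On each copy, extend $z$ by a fixed vector whose coefficients all have magnitude at least one. No signal within $1/2$ of $z$ has a zero on these copies. Moreover,

$$(1-3\alpha)mT\le\ell\le(1-2\alpha)mT.$$

The first case therefore gives at least $\ell$ zeros. In the second, (22) bounds the number of zeros by

$$\Big(\alpha R+\frac p{p-1}\Big)\frac{mT}R<\frac{(1+\epsilon)\ell}R.$$

For (b), take $K=\lfloor2\alpha mT\rfloor$. Add copies of $D_0$ until $K\le N^{1/c}$, and extend $z$ by zero. The last inequality in (22) separates the two cases. □

**Theorem 5.** Assume ETH. By the sparsification lemma [22] and the standard linear-size reduction from 3-SAT, there is $c_1>0$ such that 1-in-3-SAT on $\nu$ variables cannot be solved in time $O(2^{c_1\nu})$.

Fix a large integer $b$, and split the variables into $b$ nearly equal groups. Introduce a real unknown for each assignment to each group, so that there are $m-1=O_b(2^{\nu/b})$ unknowns. Impose the following equations:

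- The unknowns of each group sum to one.
- For each clause, the sum of all unknowns, each weighted by the number of the clause's literals that its assignment makes true, equals one.

If the system has no solution, the formula is unsatisfiable. Otherwise, let $\mathcal L$ be its solution set. Every point of $\mathcal L$ has at least $b$ nonzero entries. A point with exactly $b$ exists if and only if the formula is satisfiable.

Apply Lemma 4 with $p=2$, $T=2R$ and $\zeta=2^{-N}$, and put $K=(2R-4)(b+1)$. Since $4$ divides $T$, the two distance cases in the theorem correspond to satisfiability and unsatisfiability.

Here $N=2m$ and $K/R\le2(b+1)$. For large $\nu$, the construction takes time polynomial in $m$, with exponent independent of $b$. The assumed algorithm would thus decide the formula in time

$$O_b\big(2^{(\nu/b)(2c_0(b+1)+O(1))}\big).$$

For $c_0=c_1/4$ and large $b$, this contradicts the choice of $c_1$. □
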